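# Learning to Screen Cluster Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a clinic wants a small group of its patients to represent all of them in a trial. The patients visit in random order, and each can be enrolled only during her visit. This is the no-substitution $k$-median problem: $n$ points of a metric space arrive in random order, and each is irrevocably retained as a center or discarded. The best known algorithm retains $O(k\log^2k)$ centers and pays a large constant times the cost of the best $k$ points in hindsight.

We determine how many centers it takes to remove this constant. For any fixed confidence we show that (i) ratio $1+\epsilon$ is achievable with $O(k\log k+k/\epsilon)$ centers, and (ii) cost no larger than the optimum is achievable with $O(\sqrt{nk})$ centers. Both algorithms run in polynomial time and work in every metric space. We also prove a lower bound of $\Omega(\min\{k/\epsilon,\sqrt{nk}\})$, which is tight for all $\epsilon=O(1/\log k)$, including $\epsilon=0$.

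The algorithms learn screening thresholds from a single sample. They pay for their generalization error by retaining a few more points.

## 1 Introduction

Choosing representatives is a basic task in unsupervised learning, and the choice is often an action that cannot be postponed or undone. Hess and Sabato (2020) give the example of a clinical trial. A patient who has left cannot be enrolled, and a drug that was given cannot be taken back. The clinic would like to enroll few patients, and still represent the population as well as the best $k$ patients chosen in hindsight.

In the standard formulation, $n$ points arrive in random order and an algorithm retains some of them on arrival. Its cost is the total distance of all the points to the retained set. The benchmark is the lowest cost of any $k$ input points. Hess, Moshkovitz and Sabato (2021) obtained the first constant ratio, with $O(k\log^2k)$ centers. This left open whether a near-optimal ratio is possible with few centers, and how their number must grow as the ratio approaches one.

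The problem changes character below ratio $2$. Let one point be at distance $1$ from all the others, and let all remaining distances be $2$. Any $o(n)$ centers that miss this point have ratio $2-o(1)$. So it is no longer enough to retain a typical member of each cluster. The algorithm has to recognize an exceptional point on its only appearance.

A natural test is to measure how much an arriving point would reduce the cost of points seen earlier. But the centers retained so far were chosen by the same test. They may fit the earlier points so well that an exceptional point looks useless.

We overcome this in two steps. First, we randomize the test so that its overfitting amounts to a constant number of badly served points per center, with no factor of $\log n$. Second, we learn a distance $r$ such that each such error costs $O(r)$, while many points are at distance $\Omega(r)$ from the optimal centers. Each of these points that we retain saves $\Omega(r)$ relative to the optimum, and the savings cancel the overfitting.

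**Related work.** Our starting point is the screening framework of Cohen, Hassidim, Kaplan, Mansour and Moran (2019) for online assignment. They learn thresholds from one training instance, with errors governed by the size of the solution instead of the length of the stream. They then enlarge the retained set to turn an approximate guarantee into an exact one. We carry this plan over to clustering, with prefixes of the stream as training sets. In their problem each item arrives with its value. Here the value of a point must itself be learned.

Hess et al. (2021) is the closest work. They retain $O(k\log^2(k/\delta))$ centers and achieve a constant ratio with probability $1-\delta$. We borrow their use of geometrically growing prefixes. Earlier, Moshkovitz (2021) obtained a ratio exponential in $k$, and showed that adversarial order forces $\Omega(n)$ centers. Hess and Sabato (2020) select exactly $k$ centers, with a constant ratio and an additive error that depends on the diameter.

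Offline, ratio $1+\epsilon$ with extra centers goes back to Lin and Vitter (1992). Greedy additions to a constant-factor solution achieve it with $O(k\log(1/\epsilon))$ centers. Our lower bound shows that irrevocability makes the dependence on $\epsilon$ exponentially worse.

We use the facility location algorithm of Meyerson (2001) and the farthest-first traversal of Gonzalez (1985). We also use the radii of Mettu and Plaxton (2003), whose sum was related to the facility location cost by Bădoiu et al. (2005). Opening a center when its gain passes a threshold is a familiar rule (e.g., Fotakis, 2007). Randomizing decisions to limit the influence of a data point comes from differential privacy and adaptive data analysis (Gupta et al., 2010; Dwork et al., 2015).

## 2 Model and Results

Let $(X,d)$ be a metric space with $n$ points, and let $2\le k\le n$. Define
$$\mathrm{cost}(S)=\sum_{y\in X}d(y,S),\qquad \mathsf{OPT}=\min_{C\subseteq X,\ |C|\le k}\mathrm{cost}(C).$$

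**Problem definition.** The algorithm knows $n$ and $k$. The points arrive in uniformly random order. When a point arrives, the algorithm sees its distances to the earlier points and irrevocably decides whether to retain it. The retained set is denoted by $S$. This is the model and the benchmark of Hess et al. (2021).

**Arrival times.** The algorithm draws $n$ independent uniform numbers in $[0,1]$, sorts them, and assigns them to the arrivals. The points of $X$ then have independent uniform arrival times.

**Excess and savings.** Fix an optimal set $C^*$. Let $c(y)$ be a closest point of $C^*$ to $y$, and let $d_y=d(y,c(y))$. The *excess* of $y$ is $\xi_y=(d(y,S)-d_y)_+$. The *savings* of a set $A$ are $\mathrm{sav}(A)=\sum_{x\in A}d_x$. A retained point pays nothing, so
$$\mathrm{cost}(S)-\mathsf{OPT}\le\sum_{y\in X}\xi_y-\mathrm{sav}(S).\tag{1}$$

We use two Chernoff bounds for a sum $\Sigma$ of independent $[0,1]$-valued variables with mean $\mu$:
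$$\Pr[\Sigma\le\mu/2]\le e^{-\mu/8},\qquad \Pr[\Sigma\ge2\mu+t]\le e^{-t}.$$

### 2.1 Results

#### 2.1.1 Approaching the optimum

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. There is a polynomial-time algorithm such that, for every $X$:*

- *$\mathrm{cost}(S)\le(1+\epsilon)\mathsf{OPT}$ with probability at least $1-\delta$.*
- *$\mathbb E|S|=O\big(k\log k+k/(\epsilon\delta^2)\big)$.*

For fixed $\epsilon$ and $\delta$, this improves on Hess et al. (2021) in both the ratio and the number of centers. Our dependence on $1/\delta$ is polynomial, whereas theirs is polylogarithmic.

#### 2.1.2 Matching the optimum

With sublinearly many centers, the loss can be eliminated entirely.

**Theorem 2.** *Let $\delta\in(0,1)$. There is a polynomial-time algorithm such that, for every $X$, $\mathrm{cost}(S)\le\mathsf{OPT}$ with probability at least $1-\delta$, and $\mathbb E|S|=O(\sqrt{nk}/\delta)$.*

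Both theorems are proved in Section 5. In Section 6 we prove a lower bound that holds regardless of running time.

**Theorem 3.** *Let $n\ge2k$ and $0\le\epsilon\le1/64$. Suppose that an algorithm achieves $\mathrm{cost}(S)\le(1+\epsilon)\mathsf{OPT}$ with probability at least $3/4$ on every $n$-point metric with distances in $\{1,2\}$. Then on one of these metrics, $\mathbb E|S|=\Omega(\min\{k/\epsilon,\sqrt{nk}\})$.*

Thus, for fixed $\delta\le1/4$, all $n\ge 2k$, and all $0\le\epsilon\le1/(64\log_2k)$, the optimal number of centers is
$$\Theta\big(\min\{k/\epsilon,\ \sqrt{nk}\}\big).$$
For larger $\epsilon$ the bounds differ by the additive term $k\log k$, which we do not claim to be optimal.

## 3 The Soft Greedy Algorithm

In this section we are given two thresholds: a *price* $f>0$ and a *radius* $r>0$. Section 4 explains how to learn them.

Fix $Z\subseteq X$ and $0<v\le1/7$. Each point of $Z$ independently belongs to $W$, $V$ or $U$, with probabilities $v$, $v$ and $4v$. Otherwise it is *idle*, which has probability at least $1/7$. The three blocks arrive in this order, each in its own time interval, with independent uniform times.

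Let $d_f=\min\{d,f\}$, which is a metric, and set $d_f(y,\emptyset)=f$. The gain of $y$ from adding $x$ to a set $G$ is
$$e_y(x,G)=\big(d_f(y,G)-d_f(y,x)\big)_+ .$$
The triangle inequality gives
$$e_y(x,G)\le d_f(x,G)\le f.\tag{2}$$

The algorithm has three rules.

1. **Base.** Start with $B=\emptyset$. Add each arriving $x\in W$ to $B$ with probability $d_f(x,B)/f$.
2. **Soft greedy.** Start with $G=B$. For each arriving $x\in U$, compute $g(x)=\sum_{y\in V}e_y(x,G)$. Add $x$ to $G$ with probability $\sin^2\vartheta(g(x))$, where
$$\vartheta(g)=\tfrac{\pi}{2}\min\{1,(g/f-1)_+\}.$$
3. **Net.** Start with $N=\emptyset$. Add each arriving $x\in U$ to $N$ if $d(x,N)>2r$.

All points of $G\cup N$ are retained. Rule 2 never accepts when $g(x)\le f$, and always accepts when $g(x)\ge2f$.

Write $\beta=\mathbb E|B|$. We first show that $B$ serves the other blocks about as well as it serves $W$.

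**Lemma 4.** *We have*
$$v\,\mathbb E\sum_{y\in Z}d_f(y,B)\le f\beta,\qquad \mathbb E\sum_{x\in U}d_f(x,B)\le4f\beta,\qquad \mathbb E|G|\le2\beta .$$

*Proof.* Give every point its own uniform coin. Let $B^{-y}$ be the output of rule 1 when $y$ is deleted, and let $\alpha_y=\mathbb E\,d_f(y,B^{-y})$.

If $y\in W$, the base at its arrival is a subset of $B^{-y}$. So $y$ is accepted with probability at least $\alpha_y/f$, given $y\in W$. Hence $v\sum_y\alpha_y\le f\beta$.

Either $y\in B$ or $B=B^{-y}$, so $d_f(y,B)\le d_f(y,B^{-y})$. The right-hand side is independent of the block of $y$. This proves the first two inequalities, and also $\mathbb E\sum_{y\in V}d_f(y,B)\le f\beta$.

Each acceptance by rule 2 lowers $\sum_{y\in V}d_f(y,G)$ by more than $f$. Therefore $\mathbb E|G\setminus B|\le\beta$. ∎

The algorithm is responsible for the optimal centers that arrive in $U$. For any output $S\supseteq G\cup N$, define its *loss* as
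$$L=\sum_{y\in Z:\ c(y)\in U}\xi_y .$$

**Theorem 5 (Generalization of soft greedy).** *There is an absolute constant $C_1\ge1$ such that*
$$\mathbb E L\le24kf+C_1\,r\,(k+\beta).$$

The proof compares a run in which $y\in V$ with a run in which $y$ is idle. It uses a form of the subadditivity of the squared Hellinger distance (Jayram, 2009; Foster et al., 2024), which we prove in Appendix A.

**Lemma 6.** *Let $P$ and $Q$ be laws on binary strings of a fixed length, specified by their conditional probabilities after every prefix $u$. Put*
$$h(u)=\sum_{i\in\{0,1\}}\Big(\sqrt{P(i\mid u)}-\sqrt{Q(i\mid u)}\Big)^2,$$
*and let $H$ be the sum of $h$ over the proper prefixes of the string. Then every $[0,1]$-valued function $\psi$ of the string satisfies*
$$\mathbb E_P\psi\le2\,\mathbb E_Q\psi+12\,\mathbb E_QH .$$

*Proof of Theorem 5.* If $c(y)\in U$ then $d(c(y),N)\le2r$, so $\xi_y\le2r$. In particular, the points of $C^*$ contribute at most $2rk$ to $L$. Now fix $y\in Z$ with $c=c(y)\in Z\setminus\{y\}$.

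*Step 1: a test function.* Let $G_t$ be the set $G$ just before time $t$, and define
$$\psi_y=\min\{2r,\ e_y(c,G_t)\}\cdot\mathbf 1\Big[\sum_{y'\in V\setminus\{y\}}e_{y'}(c,G_t)<2f\Big].$$
Suppose that $c\in U$ arrives at time $t$. If the indicator is zero then $c$ is retained, so $\xi_y=0$. If $y\in G_t$ then again $\xi_y=0$. If $d(y,B)\le f$ then $e_y(c,G_t)=(d(y,G_t)-d_y)_+\ge\xi_y$. In all cases,
$$\xi_y\le2r\,\mathbf 1[d(y,B)>f]+\mathbf 1[y\notin G_t]\,\psi_y .$$

Before time $t$, the run is the same as if $c$ were idle. Let $\mathbb E_c$ denote expectation conditioned on $c$ being idle, with $t$ independent and uniform in the interval of $U$. Then
$$\mathbb E\big[\xi_y\mathbf 1[c\in U]\big]\le 8vr\,\mathbb E_c\mathbf 1[d(y,B)>f]+4v\,\mathbb E_c\big[\mathbf 1[y\notin G_t]\psi_y\big].\tag{3}$$
For nonnegative variables, $\mathbb E_c\le7\,\mathbb E$. So by Lemma 4, the first terms of (3) sum over $y$ to at most $56r\beta$.

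*Step 2: moving $y$ into $V$.* Put
$$a_y=\mathbb E_c[\psi_y\mid y\text{ idle}],\qquad b_y=\mathbb E_c[\psi_y\mid y\in V].$$
Fix the times and coins of all other points. If $y\in W\cup U$ and $y\notin G_t$, then $V$ and $G_t$ are the same as when $y$ is idle. Therefore
$$\mathbb E_c\big[\mathbf 1[y\notin G_t]\psi_y\big]\le\max\{a_y,b_y\}.\tag{4}$$

Next fix $t$, the times of all points other than $y$, and $B$. Let $P$ and $Q$ be the laws of the decisions of rule 2 when $y$ is idle and when $y\in V$, respectively. In both cases $\psi_y/(2r)$ is the same $[0,1]$-valued function of these decisions.

Consider the decision on $x$ after a common history $G$, and let $g(x)$ be its gain with $y\in V$. The two gains differ by $e_y(x,G)\le f$. If $g(x)\ge3f$, both runs surely accept. In any case the two angles differ by at most $\pi e_y(x,G)/(2f)$. The quantity $h$ of Lemma 6 is the squared distance between the corresponding unit vectors $(\sin\vartheta,\cos\vartheta)$, so it is at most the squared difference of the angles.

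Accordingly, define
$$H_y=\mathbf 1[y\in V]\cdot\frac52\sum_{x\in U}\frac{e_y(x,G)^2}{f^2}\,\mathbf 1[g(x)<3f],$$
where $G$ is taken just before the arrival of $x$. Since $\pi^2/4<5/2$, Lemma 6 and averaging give
$$a_y\le2b_y+24r\,\mathbb E_c[H_y\mid y\in V].$$
Also $v\,\mathbb E_c[H_y\mid y\in V]=\mathbb E_cH_y\le7\,\mathbb EH_y$. By (4), the second term of (3) is therefore at most
$$8v\,b_y+672\,r\,\mathbb EH_y.\tag{5}$$

*Step 3: summing over $y$.* Fix $c$. If $\psi_y>0$ for some $y\in V$ with $c(y)=c$, then $\sum_{y'\in V}e_{y'}(c,G_t)<3f$. Hence
$$\sum_{y\ne c:\ c(y)=c}v\,b_y=\mathbb E_c\sum_{y\in V:\ c(y)=c}\psi_y\le3f .$$
So the first terms of (5) sum to at most $24kf$.

For the second terms, (2) gives $\sum_{y\in V}e_y(x,G)^2\le d_f(x,B)\,g(x)$. By Lemma 4,
$$\mathbb E\sum_yH_y\le\frac{15}{2}\,\mathbb E\sum_{x\in U}\frac{d_f(x,B)}{f}\le30\beta .$$
Altogether, $\mathbb EL\le24kf+2rk+(56+672\cdot30)\,r\beta$. ∎

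## 4 Learning the Thresholds

We want to learn $f$ and $r$ from a single training block, subject to two requirements.

- **They are not too small:** the sets $B$ and $N$ have few points.
- **They are not too large:** $kf$ is small compared with $\mathsf{OPT}$, and the term $r(k+\beta)$ can be paid for by savings.

Fix $\tau\le1/2$ and split $(0,\tau]$ into four equal intervals. The training block $T$ consists of the points in one chosen interval among the first two. The third and fourth intervals give $W$ and $V$, and the interval $(\tau,2\tau]$ gives $U$. Conditioned on $T$, this is the setting of Section 3 with
$$Z=X\setminus T,\qquad v=\frac{\tau/4}{1-\tau/4}\le\frac17 .$$

We use integer parameters $s\ge k$ and $m\ge13s$. Call $T$ *active* if $|T|\ge m$. Thresholds are learned only from an active block. Otherwise we put $B=G=N=\emptyset$. From now on, $\beta=\mathbb E\big[|B|\mid T\big]$.

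### 4.1 Generalization of the price

The facility location cost of $Y\subseteq X$, in units of $f$, is
$$\varphi_Y(f)=\min_{C\subseteq X}\Big(|C|+\frac1f\sum_{y\in Y}d(y,C)\Big).$$

**Proposition 7 (Meyerson, 2001).** *If rule 1 processes a fixed set $W$ in uniformly random order, then $\mathbb E|B|\le8\varphi_W(f)$.*

We estimate $\varphi$ by a sum of weights. For $x\in Y$, let
$$w_Y(x,f)=\min_{\emptyset\ne A\subseteq Y}\frac{1+\sum_{y\in A}d(x,y)/f}{|A|}\in(0,1],\qquad \Phi_Y(f)=\sum_{x\in Y}w_Y(x,f).$$
Removing other points from $Y$ can only increase the weight of $x$. As $f$ grows, $\Phi_Y(f)$ is continuous and nonincreasing, starts at $|Y|$, and tends to $1$. It is piecewise linear in $1/f$ with at most $|Y|^2$ pieces, since an optimal $A$ consists of nearest neighbors of $x$.

The next lemma follows Mettu and Plaxton (2003) and Bădoiu et al. (2005). We include a proof in Appendix A.

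**Lemma 8.** *We have $\Phi_Y(f)\le2\varphi_Y(f)$. Moreover, there is $C\subseteq Y$ with $|C|\le2\Phi_Y(f)$ and $d(y,C)\le2f\,w_Y(y,f)$ for all $y\in Y$. In particular, $\varphi_Y(f)\le4\Phi_Y(f)$.*

The **learned price** is the least $f$ with $\Phi_T(f)=6s$.

**Lemma 9.** *$\mathbb E\beta=O(s)$, and $\Pr[\beta>1280s]\le e^{-s}$.*

*Proof.* Let $Y=T\cup W$. Set $F=\Phi_Y(f)$ if $T$ is active, and $F=0$ otherwise. Proposition 7, Lemma 8 and $\varphi_W\le\varphi_Y$ give $\beta\le32\,\mathbb E[F\mid T]$.

Condition on $Y$. Each of its points lies in $T$ independently with probability $1/2$. Fix $\lambda\ge24s$. If $|Y|\le\lambda$ then $F\le\lambda$. Otherwise choose $f_0$, depending only on $Y$, with $\Phi_Y(f_0)=\lambda$. If $F>\lambda$ then $f<f_0$, and so
$$\sum_{x\in T}w_Y(x,f_0)\le\Phi_T(f_0)\le6s\le\lambda/4 .$$
The left-hand side has mean $\lambda/2$. Hence $\Pr[F>\lambda]\le e^{-\lambda/16}$.

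Integrating gives $\mathbb E(F-24s)_+\le16e^{-s}$, which proves the first claim. By Markov's inequality, $\mathbb E[F\mid T]\le24s+16\le40s$ except with probability $e^{-s}$. ∎

### 4.2 Generalization of the radius

Choose $z_1,\dots,z_m\in T$ by farthest-first traversal: each $z_i$ is a point of $T$ farthest from the earlier ones. The **learned radius** is $r=d(z_m,\{z_1,\dots,z_{m-1}\})$.

The chosen points are pairwise at distance at least $r$. Also, $m-1$ balls of radius $r$ cover $T$, so any $m$ points of $T$ include two within distance $2r$.

By Lemma 8, at most $12s<m$ balls of radius $2f$ cover $T$. Two of the $z_i$ share such a ball, so
$$r\le4f.\tag{6}$$

To collect savings, we add a fourth rule when $T$ is active.

4. **Packing.** Start with $R=\emptyset$. Retain an arriving $x\in U$, and add it to $R$, if $|R|<m$ and $d(x,R)\ge r/2$.

**Lemma 10.** *$\mathbb E|N|=O(m)$. Moreover, the probability that $T$ is active and $\mathrm{sav}(R)<mr/20$ is at most $e^{-s}$.*

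*Proof.* Condition on $Y=T\cup U$. Each of its points lies in $T$ independently with probability $1/5$. For $2\le j\le|Y|$, fix a $j$-element set $D_j\subseteq Y$ that maximizes the minimum pairwise distance.

If $|N|\ge j$, then all distances in $D_j$ exceed $2r$, so $|D_j\cap T|<m$. For $j\ge10m$ this has probability at most $e^{-j/40}$. Summing over $j$ proves the first claim.

If $T$ is active, then $D_m$ exists and all its distances are at least $r$. Except with probability $e^{-m/10}\le e^{-s}$, we have $|D_m\cap U|\ge2m/5$.

On this event $|R|\ge2m/5$. Indeed, if $|R|<m$ at the end, then every point of $U$ is at distance less than $r/2$ from $R$. Each point of $R$ is that close to at most one point of $D_m$.

Each point of $C^*$ is at distance less than $r/4$ from at most one point of $R$. Hence $\mathrm{sav}(R)\ge(2m/5-k)\,r/4\ge mr/20$. ∎

## 5 Algorithms Based on Learned Thresholds

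A *trial* with parameters $(\tau,s,m)$ works as follows. If $T$ is active, it learns $f$ and $r$ and runs rules 1–4. Otherwise it retains all of $U$, in which case its loss is zero.

A trial retains $O(m)$ points in expectation. For active $T$ this follows from Lemmas 4, 9 and 10. The inactive case contributes at most $4vn\Pr[|T|<m]$. This is $O(m)$ if $\tau n\le8m$, and otherwise it is $O(\tau ne^{-\tau n/32})=O(1)$.

*Phase $\tau$* consists of two trials, one for each choice of training interval. Every point lies outside at least one of the two training blocks. So the two losses together bound $\sum_{y:\,c(y)\in U}\xi_y$.

We use phases $\tau\in\{1/2,1/4,\dots\}$, whose blocks $U$ are disjoint. The trials run in parallel, each with its own sets, and a point is retained if any trial retains it. All steps take polynomial time.

Let $\eta=c_0\epsilon\delta$, where $c_0>0$ is a sufficiently small absolute constant. Call a phase *late* if $\tau\ge\eta$. With $C_2=1281C_1$, a late phase uses
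$$\delta_\tau=\frac{\delta\,\tau^{1/4}}{100},\qquad s=\Big\lceil\frac{k\sqrt\tau}{\eta}\Big\rceil,\qquad m=\Big\lceil\frac{80\,C_2\,s}{\delta_\tau}\Big\rceil .$$
Since $m=O(k\tau^{1/4}/(\eta\delta))$, the late phases together retain $O(k/(\epsilon\delta^2))$ points in expectation.

If $n<k+\lceil k/\eta\rceil$, this budget allows us to retain everything, so assume otherwise. Let $\Delta>0$ be the $\lceil k/\eta\rceil$-th largest of the values $d_y$, and define
$$\mathsf{OPT}'=\sum_{y\in X}\min\{d_y,\Delta\}.$$
Then $k\Delta/\eta\le\mathsf{OPT}'\le\mathsf{OPT}$, and fewer than $k/\eta$ points have $d_y>\Delta$.

**Lemma 11.** *Let $X_{\mathrm{late}}$ be the set of points $y$ for which $c(y)$ lies in the block $U$ of a late phase. With probability at least $1-\delta/2$,*
$$\sum_{y\in X_{\mathrm{late}}}\xi_y\le\frac\epsilon2\,\mathsf{OPT}'+\frac12\,\mathrm{sav}(S).$$

*Proof.* Consider one late trial, and put $\theta=\tau\,\mathsf{OPT}'/s$. The variable $\Sigma=\sum_{y\in T}\min\{1,d_y/\theta\}$ has mean at most
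$$\frac\tau4\Big(\frac k\eta+\frac{\mathsf{OPT}'}{\theta}\Big)\le\frac s2 .$$
So $\Sigma\le2s$ except with probability $e^{-s}$. On this event, use as centers $C^*$ and all $y\in T$ with $d_y>\theta$. Lemma 8 gives $\Phi_T(\theta)\le2(k+\Sigma)\le6s$. Thus $f\le\theta$ if $T$ is active.

We have $s\ge\eta^{-1/2}$ and $\delta_\tau\ge\eta^{5/4}/100$, so $e^{-s}\le\delta_\tau$ when $c_0$ is small. Hence, except with probability $4\delta_\tau$, either $T$ is inactive or all of the following hold:

- $f\le\theta$, as just shown.
- $\beta\le1280s$, by Lemma 9.
- $\mathrm{sav}(R)\ge mr/20$, by Lemma 10.
- $L\le\big(24kf+C_1r(k+\beta)\big)/\delta_\tau$, by Theorem 5 and Markov's inequality conditioned on $T$.

These four bounds imply
$$L\le\frac{24k\theta}{\delta_\tau}+\frac{C_2\,rs}{\delta_\tau}\le2400\,c_0\,\epsilon\,\tau^{1/4}\,\mathsf{OPT}'+\frac14\,\mathrm{sav}(S\cap U).$$
The final bound also holds for an inactive trial, where $L=0$.

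Sum over the two trials of each late phase, using $\sum_\tau\tau^{1/4}<6$ and the disjointness of the blocks $U$. For $c_0\le1/57600$ this gives the stated inequality. The failure probability is at most $8\sum_\tau\delta_\tau<\delta/2$. ∎

The two upper bounds differ only in how they treat the beginning of the stream.

*Proof of Theorem 1.* In addition to the late phases, run every phase with $\delta/(8k)\le\tau<\eta$, using $s=k$ and $m=13k$. There are $O(\log k)$ such *early* phases, so they retain $O(k\log k)$ points in expectation.

Consider an active early trial. By Lemma 8,
$$6k=\Phi_T(f)\le2k+\frac2f\sum_{y\in T}d_y,$$
so $kf\le\frac12\sum_{y\in T}d_y$. By Proposition 7, $f\beta\le8(kf+v\,\mathsf{OPT})$. Theorem 5 and (6) now give
$$\mathbb E[L\mid T]=O\Big(\sum_{y\in T}d_y+\tau\,\mathsf{OPT}\Big).$$
Thus $\mathbb EL=O(\tau\,\mathsf{OPT})$, and the early trials have total expected loss $O(\eta\,\mathsf{OPT})$. For small $c_0$, Markov's inequality bounds their total loss by $\epsilon\,\mathsf{OPT}/2$, except with probability $\delta/4$.

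The blocks $U$ of all phases cover the times after $\delta/(4k)$. They therefore contain all of $C^*$, except with probability $\delta/4$.

Together with Lemma 11, this shows that $\sum_y\xi_y\le\epsilon\,\mathsf{OPT}+\mathrm{sav}(S)/2$ with probability at least $1-\delta$. The theorem follows from (1). ∎

*Proof of Theorem 2.* Put $\epsilon=\sqrt{k/n}\,/\delta$. If $\epsilon>1/2$, retain everything. Otherwise run the late phases, and also retain the set $S_0$ of all points that arrive by time $2\epsilon$. The expected number of retained points is
$$2\epsilon n+O\big(k/(\epsilon\delta^2)\big)=O\big(\sqrt{nk}/\delta\big).$$

The late blocks $U$ cover all times after $2\eta\le2\epsilon$. So every $y\notin X_{\mathrm{late}}$ has $c(y)\in S_0$ and $\xi_y=0$.

The sum $\sum_{y\in S_0}\min\{d_y,\Delta\}/\Delta$ has mean
$$\frac{2\epsilon\,\mathsf{OPT}'}{\Delta}\ge\frac{2\epsilon k}{\eta}\ge\frac{2}{c_0\delta}.$$
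Hence $\mathrm{sav}(S)\ge\mathrm{sav}(S_0)\ge\epsilon\,\mathsf{OPT}'$, except with probability $e^{-1/(4c_0\delta)}\le\delta/2$.

When this event and the event of Lemma 11 both hold, $\sum_y\xi_y\le\mathrm{sav}(S)$. Then (1) gives $\mathrm{cost}(S)\le\mathsf{OPT}$. ∎

## 6 Lower Bound

The hard instance contains many equally useful candidates. A later point makes all but one of them redundant, and the exception cannot be identified in advance.

*Proof of Theorem 3.* Reading $1/0$ as $\infty$, let
$$q=\lfloor k/2\rfloor,\qquad b=\Big\lfloor\min\Big\{\frac1{64\epsilon},\ \frac12\sqrt{\frac nq}\Big\}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{n}{qb}\Big\rfloor-2 .$$
Then $b\ge1$ and $n/(qb)\ge4b$, so $\ell\ge n/(4qb)\ge b$.

We build a graph from $q$ disjoint gadgets. A gadget has $b$ *local* points $a_1,\dots,a_b$, each adjacent to its own group of $\ell$ leaves. It also has a *global* point $u$ and an index $i^*$, drawn uniformly from $\{1,\dots,b\}$ and independently for each gadget. The point $u$ is adjacent to all local points of its gadget, and to all of its leaves except those of $a_{i^*}$.

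The gadgets use at most $qb(\ell+2)\le n$ points. Add $n_0$ isolated points to reach $n$. Adjacent points are at distance $1$, and all other pairs are at distance $2$. Choosing $u$ and $a_{i^*}$ in every gadget shows that $\mathsf{OPT}\le n+n_0\le2n$.

Let $M$ be the number of gadgets in which $a_{i^*}$ is not retained. Every point outside $S$ pays at least $1$. It pays $2$ if it is isolated or is a leaf of a discarded $a_{i^*}$. Therefore
$$\mathrm{cost}(S)-\mathsf{OPT}\ge\ell M-2|S|.\tag{7}$$

Suppose that $\mathbb E|S|\le qb/400$ on every instance. In each gadget, $a_{i^*}$ precedes $u$ with probability $1/2$. Only distances involving $u$ depend on $i^*$. So the set $A$ of local points of the gadget that are retained before $u$ arrives is independent of $i^*$, and $\Pr[a_{i^*}\in A]=\mathbb E|A|/b$. Summing over the gadgets,
$$\mathbb EM\ge\frac q2-\frac{\mathbb E|S|}{b}\ge0.4975\,q .$$

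Since $M\le q$, we get $\Pr[M>q/4]\ge0.33$. By Markov's inequality and $\ell\ge b$, we have $\Pr[|S|\ge q\ell/16]\le0.04$. So with probability at least $0.29$, inequality (7) gives
$$\mathrm{cost}(S)-\mathsf{OPT}>\frac{q\ell}{8}\ge\frac{n}{32b}\ge2\epsilon n\ge\epsilon\,\mathsf{OPT}.$$
The same holds for some fixed choice of the indices, which contradicts the success probability of $3/4$. Hence on some instance $\mathbb E|S|>qb/400=\Omega(\min\{k/\epsilon,\sqrt{nk}\})$. ∎

## A Deferred Proofs

### A.1 Comparing two adaptive processes

*Proof of Lemma 6.* Let $\mu(u)\in[0,1]$ be the expected value of $\psi$ when the prefix $u$ is completed according to $P$. Let $\Psi(x)=x+x^2$.

Fix a proper prefix $u$. Write $P_i=P(i\mid u)$, $Q_i=Q(i\mid u)$ and $h=h(u)$. Put $D_i=\mu(ui)-\mu(u)$ and $\sigma^2=\sum_iQ_iD_i^2$. Then $|D_i|\le1$ and $\sum_iP_iD_i=0$. The identity
$$Q_i-P_i=2\sqrt{Q_i}\big(\sqrt{Q_i}-\sqrt{P_i}\big)-\big(\sqrt{Q_i}-\sqrt{P_i}\big)^2$$
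and Cauchy–Schwarz give $\big|\sum_iQ_iD_i\big|\le2\sigma\sqrt h+h$. Consequently,
$$\sum_iQ_i\Psi(\mu(ui))-\Psi(\mu(u))=(1+2\mu(u))\sum_iQ_iD_i+\sigma^2\ge\sigma^2-6\sigma\sqrt h-3h\ge-12h .$$
Summing along a string drawn from $Q$ gives $\Psi(\mathbb E_P\psi)\le\mathbb E_Q\Psi(\psi)+12\,\mathbb E_QH$. The lemma follows because $x\le\Psi(x)\le2x$ on $[0,1]$. ∎

### A.2 Weights and facility location

*Proof of Lemma 8.* Write $w(x)=w_Y(x,f)$. Let $A\subseteq Y$ be a nonempty cluster, with center $c$, in a solution attaining $\varphi_Y(f)$. Using $A$ in the definition of each weight,
$$\sum_{x\in A}w(x)\le1+\frac{1}{f|A|}\sum_{x,y\in A}d(x,y)\le1+\frac2f\sum_{y\in A}d(y,c).$$
Summing over the clusters gives $\Phi_Y(f)\le2\varphi_Y(f)$.

For the second claim, let $\rho_x=fw(x)$, and let $Y_x$ be the closed ball of radius $\rho_x$ around $x$ in $Y$. A set $A$ attaining $w(x)$ is contained in $Y_x$. This is clear if $|A|=1$, and otherwise deleting a point outside $Y_x$ would lower the ratio. Since $w(x)\ge1/|A|$, we get $|Y_x|\ge1/w(x)$.

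Scan $Y$ in order of increasing $\rho_x$. Add $x$ to $C$ if no current member of $C$ is within distance $2\rho_x$. Then $d(x,C)\le2\rho_x$ for every $x$, and the balls $Y_c$ for $c\in C$ are disjoint.

Every $y\in Y_c$ has $\rho_y\ge\rho_c/2$. Otherwise $y$ was scanned before $c$, and some center chosen before $c$ is within $2\rho_y<\rho_c$ of $y$. That center is within $2\rho_c$ of $c$, so $c$ would not have been added.

Each ball $Y_c$ therefore has total weight at least $|Y_c|\,w(c)/2\ge1/2$. Hence $|C|\le2\Phi_Y(f)$. ∎
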